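# Understanding the Limits of Smoothed Objectives in Direct SNN Training: A Sharp Width Threshold for a Single Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct training of spiking neural networks (SNNs) can be analyzed through a smoothed objective, in which every spike is replaced by a graded response of width $\delta$. How small can $\delta$ be before this objective becomes intractable? We answer the question for one leaky integrate-and-fire neuron with an untrained input current, weights in the unit cube, and squared loss on the last spike. The surrogate is ATan with any decay factor, or Gaussian or Sigmoid with decay factor at most $7/8$. There is an explicit critical width $\delta_\star$. For $\delta\ge\delta_\star$, an $\varepsilon$-stationary point on the cube can be found in time polynomial in the input length and $1/\varepsilon$, and so can an $\varepsilon$-minimizer if the number of weights is fixed. For every fixed $\delta<\delta_\star$, the first task is CLS-hard, and the second is NP-hard with one weight and constant accuracy. The discrete objective is exactly minimizable in polynomial time for any fixed number of weights, so smoothing itself creates the NP-hardness. Below $\delta_\star$, the smoothed loss of one sample can also approximate any $C^2$ function with values in a fixed interval, while its discrete loss is constant and its surrogate gradient is zero.

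## 1 Introduction

SNNs communicate through binary events, so their training loss is typically a discontinuous function of the weights. Surrogate gradients (SG) [2] and local zeroth-order (LocalZO) estimators [3] train them by running the binary dynamics forward and differentiating as though each threshold were smooth.

Wei, Man, Shi and Gu [1] analyze both methods by comparing the discrete objective $F$ with a smoothed objective $F_\delta$. They first prove approximate stationarity for $F_\delta$, using its smoothness constant $L_\delta$. A restricted Polyak–Łojasiewicz (PL) condition turns this into approximate optimality. A threshold-tail functional $\mathcal T_\delta$ then transfers the conclusion to $F$.

At fixed nonzero threshold margins, $\mathcal T_\delta$ vanishes as $\delta\to0$, although [1] notes that the other constants may deteriorate. One would therefore like to take $\delta$ small, prove that the constants are polynomial in the horizon $T$, and remove the PL condition, perhaps with a better backward rule.

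We locate the exact width at which this program fails for a single neuron. The obstruction is the reset. A hard reset erases the membrane potential. A narrowly smoothed reset can amplify it and square it, and these two operations let the smoothed neuron run arithmetic programs on its weights.

Our contributions, for the model and surrogates of Section 4, are as follows:

- We give an explicit width $\delta_\star$ that separates polynomial-time optimization of $F_\delta$ from CLS-hard stationarity and NP-hard minimization. The NP-hardness needs only one weight.
- Below $\delta_\star$, we show that adding samples can give $F_\delta$ any $C^2$ shape on the cube, up to scale and arbitrarily small error. The discrete objective and the mean update are only shifted or rescaled.
- We determine the worst-case order of $L_\delta$ below $\delta_\star$. For sufficiently small $\delta$, we also show that a constant input produces exponentially many local minima.

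## 2 Related Work

**Theoretical perspectives on smoothed spiking dynamics.** Gygax and Zenke [4] show that surrogate gradients need not be gradients of any loss. Besides [1], the closest work is that of Nicholson [5], who proves smoothness and stationarity for smoothed SNNs with subtractive reset under a sufficient contraction condition. For one neuron, we give the exact condition and prove hardness beyond it (Remark 1). Eamaz [6] constructs two datasets with the same quantized loss and different straight-through dynamics. Theorem 2 preserves both the discrete loss and the mean dynamics, and varies the smoothed objective.

Smoothing a neuron's threshold is known to permit chaos [7]. The link between expansion, exploding gradients and poor smoothness in recurrent networks is also known [8, 9]. The upper bounds in Proposition 1 use the standard recursion, as in [8]. Large derivatives do not by themselves exclude efficient algorithms, whereas our hardness results apply to every algorithm.

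**Complexity perspectives on training.** Training is hard for a sigmoidal neuron [10], for a spiking neuron with delays [11], and for networks of fixed input dimension [12]. A single autoregressive threshold unit can also simulate general computations [13]. In these results, the number of parameters grows with the instance.

Our proofs borrow several ideas. Encoding a combinatorial problem in the frequencies of a univariate function goes back to Plaisted [14]. Reading many bits from one weight appears in [15]. Extracting linear and square maps from a smooth activation at small amplitude is standard [16]. Identity (8) follows the approximate-squaring idea of Bringmann, Ikenmeyer and Zuiddam [17]. The class $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ captures the complexity of gradient descent [18], and we reduce from the quadratic programs of [19].

## 3 Preliminaries

### 3.1 Spiking Neurons

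We use one leaky integrate-and-fire neuron from the model of [1]. It has decay factor $\beta\in(0,1)$, threshold $V_{\rm th}>0$ and weights $W\in\mathbb R^d$. Starting from $V[0]=0$, for $t=1,\dots,T$,

$$
\begin{aligned}
X[t]&=b[t]+\langle x[t],W\rangle, & H[t]&=\beta V[t-1]+X[t],\\
S[t]&=h(u[t]), & V[t]&=H[t](1-S[t]).
\end{aligned}\tag{1}
$$

Here $u[t]=H[t]-V_{\rm th}$ and $h(u)=\mathbf 1\{u>0\}$. The current $b[t]$ belongs to the input and is not trained.

### 3.2 Surrogate Derivatives and the Smoothed Reset

Write $h_\delta(u)=h_1(u/\delta)$ and $g_\delta=h_\delta'$. We consider the three standard choices:

- **ATan:** $h_1(z)=\frac12+\frac1\pi\arctan(\pi z)$, normalized as in the experiments of [1].
- **Sigmoid:** $h_1(z)=1/(1+e^{-z})$.
- **Gaussian:** $h_1$ is the standard normal distribution function.

Replacing $h$ by $h_\delta$ in (1) gives $H[1]=X[1]$ and

$$
H[t+1]=f(H[t])+X[t+1],\qquad f(H):=\beta H\big(1-h_\delta(H-V_{\rm th})\big).\tag{2}
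$$

We call $\kappa:=\sup_H|f'(H)|$ the *reset gain*.

## 4 Problem Setup

### 4.1 Notations and Direct-Training Direction

A sample $\xi$ consists of inputs $(b[t],x[t])_{t\le T}$ and a label $y\in\{0,1\}$. Its loss is $(S[T]-y)^2$. Along the hard trajectory, its SG direction is

$$
\begin{aligned}
g(W;\xi)&=2(S[T]-y)\,g_\delta(u[T])\,Y[T],\qquad Y[1]=x[1],\\
Y[t+1]&=\beta\big(1-S[t]-H[t]g_\delta(u[t])\big)Y[t]+x[t+1].
\end{aligned}\tag{3}
$$

This is also the mean of normalized LocalZO [1, Proposition 1]. We write $\mu(W)$ for its average over a training set $D$ of $n$ samples with a common horizon.

Let $\Omega=[0,1]^d$. A sample is *masked* if, on $\Omega$, its hard output $S[T]$ is constant and $g(W;\xi)=0$. On $C^2(\Omega)$ we use the submultiplicative norm

$$
\|U\|_*:=\sup_\Omega|U|+\sup_\Omega\|\nabla U\|+\tfrac12\sup_\Omega\|\nabla^2U\|.
$$

### 4.2 Discrete Objective and Smoothed Objective

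The objectives $F$ and $F_\delta$ are the average losses on $D$ under the hard and smoothed dynamics. Prefixing a sample with zero inputs changes neither its losses nor its SG direction. We use this padding to equalize horizons.

An *$\varepsilon$-minimizer* is a point $W\in\Omega$ with $F_\delta(W)\le\min_\Omega F_\delta+\varepsilon$. A point $W\in\Omega$ is *$\varepsilon$-stationary* if, for every $i$,

$$
W_i>0\ \Rightarrow\ \partial_iF_\delta(W)\le\varepsilon,\qquad
W_i<1\ \Rightarrow\ \partial_iF_\delta(W)\ge-\varepsilon.\tag{4}
$$

These are the usual approximate KKT conditions. They hold whenever $\|\nabla F_\delta(W)\|\le\varepsilon$.

### 4.3 Assumptions

Both assumptions are in force throughout.

**Assumption 1 (Neuron).** *The surrogate is ATan and $\beta\in(0,1)$, or it is Gaussian or Sigmoid and $\beta\le7/8$. The surrogate, $\beta$, $V_{\rm th}$ and $\delta$ are fixed.*

**Assumption 2 (Inputs).** *All samples satisfy $\|x[t]\|\le1$. In statements about running time, the neuron's parameters and the data are rational, and the data are written in binary for each time step.*

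Constants $c,C$ and implied constants depend only on the neuron.

## 5 Main Theorems

### 5.1 A Sharp Threshold for the Smoothed Objective

Define the critical width by

$$
\frac{V_{\rm th}}{\delta_\star}:=\min_{z\in\mathbb R}\Xi(z),\qquad
\Xi(z):=\frac{\beta^{-1}+1-h_1(z)}{g_1(z)}-z.\tag{5}
$$

**Theorem 1 (Computational threshold).** *Under Assumptions 1–2, the following hold.*

*(i) Let $\delta\ge\delta_\star$. An $\varepsilon$-stationary point of $F_\delta$ can be found in time polynomial in the input length and $1/\varepsilon$. For fixed $d$, so can an $\varepsilon$-minimizer.*

*(ii) Let $0<\delta<\delta_\star$. There is a constant $\varepsilon_0>0$ such that finding an $\varepsilon_0$-minimizer of $F_\delta$ is NP-hard for $d=1$. When $d$ is part of the input, finding an $\varepsilon$-stationary point is CLS-hard, even with $1/\varepsilon$ polynomial in the input length.*

*(iii) For fixed $d$, an exact minimizer of $F$ on $\Omega$ can be found in polynomial time.*

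Thus, below $\delta_\star$, no choice of surrogate-gradient correction or optimizer gives polynomial-time stationarity for $F_\delta$ on the cube, unless every CLS problem is solvable in polynomial time. Likewise, no polynomial-time method reaches the smoothed reference value without further hypotheses, unless $\mathrm P=\mathrm{NP}$.

The next theorem shows how little such hypotheses say about direct training.

**Theorem 2 (Arbitrary smoothed objectives).** *Under Assumptions 1–2, let $\delta<\delta_\star$. There are constants $a_0,\alpha>0$ such that, for every $d$ and $\varepsilon>0$, the following hold with real inputs and a sufficiently long horizon.*

*(i) Every $\Phi\in C^2(\Omega)$ with $|\Phi-\frac14|\le a_0$ is within $\varepsilon$, in $\|\cdot\|_*$, of the smoothed loss of one masked sample.*

*(ii) Let $D$ be any training set, and let $\Phi\in C^2(\Omega)$ take values in $[0,1]$. Padding $D$ and adding masked samples gives a set $D'$ such that, on $\Omega$,*

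$$
F^{D'}=\alpha F^{D}+\mathrm{const},\qquad \mu^{D'}=\alpha\mu^{D},\qquad
\Big\|F_\delta^{D'}-\alpha\Phi-\frac{1-\alpha}4\Big\|_*\le\varepsilon.
$$

For example, take $\Phi(W)=\|W-W'\|^2/d$ for any $W'\in\Omega$. Then $F_\delta^{D'}$ is strongly convex on $\Omega$, with condition number arbitrarily close to one and minimizer arbitrarily close to $W'$. Yet full-batch SG with a rescaled stepsize has the same iterates as before, as long as they remain in $\Omega$. Good conditioning of $F_\delta$ on $\Omega$ therefore excludes no behavior of these iterates. This is consistent with [1], whose residual terms must absorb the difference.

### 5.2 Proof Sketch

First, the reset gain exceeds one exactly when $\delta<\delta_\star$. Otherwise the derivatives of $F_\delta$ grow at most polynomially in $T$, and standard algorithms apply.

Second, the input current can place the smoothed potential near any chosen point. Near a critical point of $f$, a small deviation is squared. Near an expanding point, it is amplified back to its working scale. The neuron can therefore execute a program with one real register. Two further steps erase the hard state and its surrogate derivative while preserving the smoothed register.

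Finally, such programs are dense in $C^2(\Omega)$, which gives Theorem 2. Short programs encode Max-Cut and quadratic programming, which gives Theorem 1(ii).

## 6 Framework for Analyzing the Smoothed Objective

### 6.1 Geometry of the Smoothed Reset

**Lemma 1.** *The map $f$ is real analytic, and $f'$ and $f''$ are bounded. We have $\kappa<1$, $\kappa=1$ or $\kappa>1$ according as $\delta>\delta_\star$, $\delta=\delta_\star$ or $\delta<\delta_\star$. In the last case:*

*(a) $\min f'=-\kappa$;*

*(b) some $q$ satisfies $f'(q)=0$ and $f''(q)\ne0$;*

*(c) the equation $Hg_\delta(H-V_{\rm th})=1$ has a simple root $H^\circ\in(0,V_{\rm th})$.*

The proof is in Appendix A. At the potential $H^\circ$, the factor multiplying $Y[t]$ in (3) is zero.

### 6.2 Worst-Case Regularity and Bias

**Proposition 1.** *Let $L_\delta$ be the Lipschitz constant of $\nabla F_\delta$ on $\mathbb R^d$. The worst case over training sets of horizon $T$ is as follows.*

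| Width | Largest gradient norm | $L_\delta$ |
|---|---|---|
| $\delta>\delta_\star$ | $O(1)$ | $O(1)$ |
| $\delta=\delta_\star$ | $O(T)$ | $O(T^3)$ |
| $\delta<\delta_\star$ | $\Theta(\kappa^T)$ | $\Theta(\kappa^{2T})$ |

*Both lower bounds hold for one masked sample with $d=1$ and $|F_\delta'(1/2)|\ge c\kappa^T$.*

The proof is in Appendix B. On that sample, SG started at $1/2$ never moves. The average squared gradient in [1, Theorem 2] is then $\Theta(\kappa^{2T})$ for every stepsize and every number of iterations, although $\mathcal T_\delta\le T$.

### 6.3 Simulation of One-Register Programs

A *program* starts from $R=0$ and applies instructions of the forms

$$
R\leftarrow aR+\phi,\qquad R\leftarrow aR^2+\phi,\qquad R\leftarrow R+a\phi^2.\tag{6}
$$

Here $a\ne0$ is real and $\phi$ is an affine function of $W$. The program has *size at most $B$*, where $B\ge1$, if it has at most $B$ instructions and all values of $|a|$, $1/|a|$, $\|\phi\|_*$ and $\|R\|_*$ are at most $2^B$.

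Let $\delta<\delta_\star$, and write $f_v(r):=f(v+r)-f(v)$. Fix a rational $p$ with $\lambda:=f'(p)<-1$. Koenigs' theorem states that an analytic fixed point whose multiplier has modulus different from $0$ and $1$ is analytically linearizable [20, §8]. It gives a real analytic $\chi$ with

$$
\chi(0)=0,\qquad\chi'(0)=1,\qquad f_p(\chi(z))=\chi(\lambda z).\tag{7}
$$

Since $|\lambda|>1$, this equation extends $\chi$ to all of $\mathbb R$.

Put $\psi(z):=h_\delta(\chi(z))^2$, so that $\psi(0)=1/4$ and $\psi'(0)=g_\delta(0)$. Fix a rational $\rho\in(0,1/4]$ such that $\psi'\ge g_\delta(0)/2$ on $[-\rho,\rho]$, and set $a_0:=\rho g_\delta(0)/2$.

**Proposition 2 (Simulation).** *Let $\delta<\delta_\star$ and $0<\varepsilon<1/2$. Suppose a program of size at most $B$ has output $R$, with $|R|\le1/2$ on $\Omega$. There is a masked sample with label $0$, currents $|b[t]|\le C$, and horizon polynomial in $B$ and $\log(1/\varepsilon)$, whose smoothed loss $\ell_\delta$ satisfies*

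$$
\|\ell_\delta-\psi\circ R\|_*\le\varepsilon.
$$

*For a rational program, one can compute a rational sample whose smoothed loss and gradient are within $2\varepsilon$ of those of $\psi\circ R$ on $\Omega$. The time is polynomial in $B$, $\log(1/\varepsilon)$ and the description length.*

**Lemma 2.** *Program outputs are dense in $C^2(\Omega)$.*

Appendix C proves Proposition 2. Appendix D proves Lemma 2 and Theorem 2, and Appendix E proves Theorem 1.

## 7 Examples

### 7.1 The Critical Width for ATan Smoothing

For ATan and $\beta=1/2$, as in several experiments of [1], equation (5) gives $\delta_\star\approx0.407\,V_{\rm th}$. If $V_{\rm th}=1$, four of the six widths in their smoothing sweep lie below this value.

A node at threshold distance $|u|$ contributes $2(1-h_1(|u|/\delta))$ to $\mathcal T_\delta$. For every $\delta\ge\delta_\star$, each hard potential in $[0,2V_{\rm th}]$ therefore contributes more than $0.08$. For such potentials, the tail cannot be made arbitrarily small within the tractable range.

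### 7.2 Exponentially Many Minima under Constant Input

The simulation uses precisely chosen currents. Exponentially many local minima occur without them. Let $\mathrm{Fib}_k$ denote the Fibonacci numbers, with $\mathrm{Fib}_1=\mathrm{Fib}_2=1$.

**Proposition 3.** *Take one sample with $d=1$, $b[t]=0$, $x[t]=1$ and $y=1$. There are $\delta_0>0$ and an interval $K\subset\mathbb R$ around $w_\star=V_{\rm th}/(1+\beta+\beta^2)$ such that the following holds for all $\delta<\delta_0$ and $T\ge3$.*

*On $K$, the objective $F$ is a step function with at most one jump. The objective $F_\delta$ has at least $\lfloor(\mathrm{Fib}_{T-2}-1)/2\rfloor$ local minima below $1/10$, and at least that many local maxima above $9/10$.*

The proof is in Appendix F. For $T\ge6$, the PL condition consequently fails on every set containing $K$.

## 8 Conclusion

For one neuron, the smoothed objective becomes intractable exactly when the smoothed reset becomes expanding. Beyond that point, it can also be changed almost freely without altering the mean dynamics of direct training. Guarantees for narrow surrogates that pass through $F_\delta$ therefore need restrictions on the inputs or trajectories.

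Theorems 1(ii) and 2 are worst-case results. They use an untrained current, high-precision inputs and a last-step readout, and they do not show that direct training fails on typical data. It remains open whether stationarity is hard with a fixed number of weights, and whether hardness persists under random input noise.

## A Proof of Lemma 1

*Proof.* For $H=V_{\rm th}+\delta z$,

$$
f'(H)=\beta\big[1-h_1(z)-(V_{\rm th}/\delta+z)g_1(z)\big]
=-1+\beta g_1(z)\big[\Xi(z)-V_{\rm th}/\delta\big].
$$

All three surrogates are analytic, with $g_1$, $zg_1$, $g_1'$ and $zg_1'$ bounded. This gives the regularity claims. Moreover, $f'$ tends to $\beta$ at $-\infty$ and to $0$ at $+\infty$.

Let $c_h:=\sup_{z\ge0}[zg_1(z)-(1-h_1(z))]_+$.

- For ATan, write $\pi z=\cot s$ with $s\in(0,\pi)$. Then $1-h_1=s/\pi$ and $zg_1=\sin s\cos s/\pi$, so $c_h=0$.
- For Sigmoid, the bracket equals $(1-h_1)(zh_1-1)$, which is at most $e^{-z}(z-1)_+\le e^{-2}<1/7$.
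- For Gaussian, the bracket has derivative $(2-z^2)g_1$. Its maximum, at $\sqrt2$, is less than $0.13$.

Assumption 1 therefore gives $\beta(1+c_h)<1$. By symmetry of $g_1$, we obtain

$$
f'\le\beta(1+c_h)<1,\qquad \Xi(z)\ge\frac{\beta^{-1}-c_h}{g_1(z)}\ge\frac1{g_1(z)}.
$$

Thus the minimum in (5) exists and is at least $1/g_1(0)$. The formula for $f'$ and its limits now give the trichotomy and (a).

Suppose $\delta<\delta_\star$. Since $f'(0)>0$ and $\min f'<0$, there is a zero $q$ of $f'$. At this point $qg_\delta=1-h_\delta$, with both functions evaluated at $q-V_{\rm th}$. Hence

$$
f''(q)=-\beta\,\frac{2g_\delta^2+(1-h_\delta)g_\delta'}{g_\delta}.
$$

For Gaussian and Sigmoid, log-concavity of $1-h_1$ gives $g_1^2+(1-h_1)g_1'\ge0$. For ATan,

$$
2g_1^2+(1-h_1)g_1'=2\sin^3s\,(\sin s-s\cos s)>0.
$$

This proves (b). Finally, $Hg_\delta(H-V_{\rm th})$ has positive derivative on $[0,V_{\rm th}]$. It increases from $0$ to $V_{\rm th}g_1(0)/\delta>1$, which proves (c). □

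**Masking points.** The analytic function $v\mapsto f(f(v)+H^\circ)$ is nonconstant, so its derivative has isolated zeros. There are therefore arbitrarily large rational $p_1$ for which

$$
p_2:=f(p_1)+H^\circ\quad\text{satisfies}\quad\lambda_0:=f'(p_1)f'(p_2)\ne0.
$$

## B Proof of Proposition 1

*Proof.* Differentiating (2) gives

$$
\|\nabla H[t+1]\|\le\kappa\|\nabla H[t]\|+1,\qquad
\|\nabla^2H[t+1]\|\le\kappa\|\nabla^2H[t]\|+C\|\nabla H[t]\|^2.
$$

The function $u\mapsto(h_\delta(u)-y)^2$ has bounded first and second derivatives. Summing the recursions proves all the upper bounds.

For the lower bounds, let $T\ge3$ and choose masking points with $p_1>V_{\rm th}+1/2$. Set $y=0$, $X[1]=p_1+W-1/2$ and $X[2]=H^\circ$. Choose the later currents independently of $W$, so that at $W=1/2$ the smoothed potential minimizes $f'$ at times $3,\dots,T-1$ and equals $V_{\rm th}$ at time $T$. Then

$$
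|F_\delta'(1/2)|=g_\delta(0)|\lambda_0|\kappa^{T-3}.
$$

A nonnegative function on $\mathbb R$ with $L_\delta$-Lipschitz derivative satisfies $|F_\delta'|^2\le2L_\delta F_\delta$. Hence $L_\delta\ge c\kappa^{2T}$.

For every $W\in[0,1]$, the hard neuron fires at time $1$, so $H[2]=H^\circ$. Its later trajectory is independent of $W$, and (3) gives $Y[t]=0$ for $t\ge3$. The sample is masked. □

## C Proof of Proposition 2

*Proof.* We construct a sample whose smoothed trajectory ends at $u[T]=\chi(Z)$, with $\|Z-R\|_*\le\varepsilon':=c4^{-B}\varepsilon$. This suffices, because then $\ell_\delta=\psi\circ Z$ and

$$
\|\psi\circ Z-\psi\circ R\|_*\le C(1+\|R\|_*)^2\|Z-R\|_*.
$$

All error terms below are measured in $\|\cdot\|_*$.

**Step 1: removing the third instruction.** For $\tau\ne0$,

$$
a\Big(\tau R+\phi+\frac1{2a\tau}\Big)^2-\frac\phi\tau-\frac1{4a\tau^2}
=R+a(\phi+\tau R)^2.\tag{8}
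$$

The left side uses one instruction of each of the first two types. For $0<\tau\le1$, it differs from $R+a\phi^2$ by at most $2^{O(B)}\tau$. Each original instruction is $2^{O(B)}$-Lipschitz on the ball $\|R\|_*\le2^B+1$. Taking $\tau$ of order $2^{-CB^2}\varepsilon'$ therefore changes the output by at most $\varepsilon'/2$.

The new program has size $O(B^2+\log(1/\varepsilon))$. From now on, $B$ denotes this size. Its instructions are $R_j=a_jR_{j-1}^{e_j}+\phi_j$, with $e_j\in\{1,2\}$.

**Step 2: multiplication by a constant.** Write the smoothed potential as $v+r$, where $v$ is a constant *base point* and $r\in C^2(\Omega)$ is the *deviation*. The current $v'-f(v)+\phi$ moves the base point to any desired $v'$ and changes the deviation to $f_v(r)+\phi$. We may thus compose the maps $f_v$ freely. The first current sets the initial base point, with deviation zero.

Since the norm is submultiplicative, Taylor estimates for analytic functions hold for deviations of small norm. They are uniform over compact sets of base points. By (7), the $k$-fold iterate of $f_p$ satisfies

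$$
f_p^{k}(r)=\chi\big(\lambda^k\chi^{-1}(r)\big)\tag{9}
$$

for small $r$, where $\chi^{-1}$ is the local inverse at zero. If $|\lambda|^k\|r\|_*\le c$, this equals $\lambda^kr+O(\lambda^{2k}\|r\|_*^2)$.

Choose a compact interval $J$ around $q$ on which $f''\ne0$ and $f'(J)=[-c_0,c_0]$. Given $|a|\le A$ with $A\ge1$, pick $k\ge0$ with $A/c_0\le|\lambda|^k=O(A)$. Then pick $v\in J$ with $f'(v)=a\lambda^{-k}$. In $O(1+\log A)$ steps we obtain

$$
f_p^k(f_v(r))=ar+O(A^2\|r\|_*^2),\qquad\text{provided }A\|r\|_*\le c.\tag{10}
$$

**Step 3: running the program.** Store the register as a deviation $\sigma\tilde R_j$, where a small $\sigma\ne0$ will be fixed in Step 5. Put $E_j=\|\tilde R_j-R_j\|_*$, and suppose $E_{j-1}\le1$.

If $e_j=1$, apply (10) with $a=a_j$ and $A=2^B$. If $e_j=2$, first apply $f_q$. With $c_2=f''(q)/2$, this gives

$$
c_2\sigma^2\tilde R_{j-1}^2+O(|\sigma|^32^{3B}).
$$

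Then apply (10) with $a=a_j/(c_2\sigma)$ and $A=O(2^B/|\sigma|)$. In both cases, add $\sigma\phi_j$ in the last step. If $|\sigma|2^{3B}$ is small, the result is

$$
\sigma\big(a_j\tilde R_{j-1}^{e_j}+\phi_j\big)+O(\sigma^22^{6B}).
$$

Thus $E_j\le2^{2B+2}E_{j-1}+C2^{6B}|\sigma|$. Since $E_0=0$, induction gives $E_j\le2^{CB^2}|\sigma|$ for all $j$, provided this bound is at most one. This stage takes $O(B(B+\log(1/|\sigma|)))$ steps. Let $t_1$ be its last time and $\sigma\tilde R$ its last deviation.

**Step 4: masking.** All base points before $t_1$ lie in $J\cup\{p\}$, and we may assume $\|\sigma\phi_j\|_*\le1/2$. There is therefore a constant $C_0$ that bounds all currents before $t_1$ on $\Omega$. It can be chosen so that taking $p_1$ as the base point at $t_1$ gives $X[t_1]\ge p_1-C_0$.

Choose masking points with $p_1>V_{\rm th}+C_0/(1-\beta)$. The hard trajectory satisfies $|V[t_1-1]|\le C_0/(1-\beta)$, so the hard neuron fires at $t_1$ for every $W\in\Omega$.

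Set $X[t_1+1]=H^\circ$, and take $x[t]=0$ for all $t>t_1$. The hard potential at $t_1+1$ is exactly $H^\circ$, and all later hard states are independent of $W$. By (3), $Y[t]=0$ for $t\ge t_1+2$. The sample is therefore masked.

Meanwhile, the smoothed base points at $t_1$ and $t_1+1$ are $p_1$ and $p_2$. The deviation at $t_1+2$ is

$$
r'=f_{p_2}\big(f_{p_1}(\sigma\tilde R)\big)=\lambda_0\sigma\tilde R+O(\sigma^22^{2B}).
$$

**Step 5: readout.** Take $\sigma=1/(\lambda_0\lambda^k)$. Apply $f_p$ another $k$ times, and choose $V_{\rm th}$ as the final base point. By (9),

$$
u[T]=\chi(Z),\qquad Z=\lambda^k\chi^{-1}(r')=\tilde R+O(|\sigma|2^{2B}).
$$

A choice $k=O(B^2+\log(1/\varepsilon'))$ meets every smallness condition above and gives $\|Z-R\|_*\le\varepsilon'$. The horizon is polynomial, the currents are bounded, and $\|x[t]\|\le1/2$.

**Step 6: rounding.** Since $f'$ and $f''$ are bounded, (2) and its derivative show that changing each $b[t]$ and $x[t]$ by at most $\nu\le1/2$ changes the smoothed loss and its gradient on $\Omega$ by at most $\sqrt d\,C^T\nu$. Polynomially many bits therefore suffice.

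The surrogates and their derivatives can be evaluated to that precision in polynomial time. The points $q$, $H^\circ$ and $v\in J$ solve equations whose derivatives are bounded away from zero on fixed intervals. Bisection computes them in polynomial time. □

## D Proof of Lemma 2 and Theorem 2

*Proof of Lemma 2.* Let $\mathcal R$ be the closure of the program outputs in $C^2(\Omega)$. It contains zero and is invariant under (6). Define

$$
\mathcal A=\{U\in C^2(\Omega):R+aU\in\mathcal R\text{ for all }R\in\mathcal R,\ a\in\mathbb R\}.
$$

This is a closed linear space that contains the affine functions, and $\mathcal A\subseteq\mathcal R$.

Let $U\in\mathcal A$, $R\in\mathcal R$ and $a\ne0$. With $U$ in place of $\phi$, the left side of (8) lies in $\mathcal R$. Letting $\tau\to0$ gives $R+aU^2\in\mathcal R$, so $U^2\in\mathcal A$. By polarization, $\mathcal A$ is closed under products. It therefore contains the polynomials, which are dense in $C^2(\Omega)$. □

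*Proof of Theorem 2.* The map $\psi$ is a diffeomorphism from $[-\rho,\rho]$ onto an interval containing $[\frac14-a_0,\frac14+a_0]$. Approximate $\psi^{-1}\circ\Phi$ using Lemma 2, and apply Proposition 2. Composition with $\psi$ is continuous on $C^2(\Omega)$, so this proves (i).

For (ii), put $k=\lceil1/a_0\rceil$ and $\alpha=1/(k+1)$. Since $|\Phi-F_\delta^D|\le1$, part (i) applies to $\frac14+(\Phi-F_\delta^D)/k$. Add $kn$ copies of the resulting sample, and pad to a common horizon. Averaging gives all three conclusions. □

## E Proof of Theorem 1

### E.1 The Tractable Cases

*Proof of (i).* By Proposition 1, $F_\delta$ is $O(T)$-Lipschitz, and its gradient is $L$-Lipschitz for some power of two $L=O(T^3)$. Both can be evaluated to any polynomial number of bits in polynomial time.

Run projected gradient descent with stepsize $1/L$ and dyadic gradient estimates of error at most $\varepsilon/16$. If a step has length at most $\varepsilon/(4L)$, the optimality condition for the projection shows that its endpoint satisfies (4). Otherwise, the step decreases $F_\delta$ by at least $\varepsilon^2/(64L)$. Since $0\le F_\delta\le1$, the method stops after $O(L/\varepsilon^2)$ steps.

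For fixed $d$, a grid of mesh $c\varepsilon/(T\sqrt d)$ has polynomial size. Searching it gives an $\varepsilon$-minimizer. □

*Proof of (iii).* Every hard potential has the form $\sum_{j=s+1}^t\beta^{t-j}X[j]$, where $s<t$ is the preceding spike time or zero. Comparing all these affine functions with $V_{\rm th}$ gives at most $nT^2$ hyperplanes. Add the hyperplanes bounding $\Omega$.

The spike trains, and hence $F$, are constant on each relatively open face of this arrangement. For fixed $d$, one can list a rational point of every face in polynomial time [23] and evaluate $F$ exactly at those in $\Omega$. □

### E.2 NP-Hardness with One Weight

*Proof.* For a graph on $\{1,\dots,m\}$ with edge set $\mathcal E$, let $\mathrm{OPT}$ be the largest fraction of edges in a cut. There is a constant $\gamma\in(0,1)$ such that approximating $\mathrm{OPT}$ within additive error $\gamma$ is NP-hard [21, 22].

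Fix an even integer $M$ with $2\pi/(M-1)\le\gamma/4$, and define

$$
U(w)=\frac1{|\mathcal E|}\sum_{ij\in\mathcal E}\cos(M^iw)\cos(M^jw)
=\frac1{2|\mathcal E|}\sum_{ij\in\mathcal E}\sum_{\pm}\cos\big((M^i\pm M^j)w\big).
$$

A multilinear function on $[-1,1]^m$ attains its minimum at a vertex, so $U\ge1-2\,\mathrm{OPT}$.

Conversely, encode an optimal cut $s\in\{0,1\}^m$ as $w=\pi\sum_is_iM^{-i}\in[0,1]$. Since $M$ is even, $M^iw$ is within $\pi/(M-1)$ of $\pi s_i$ modulo $2\pi$. Thus

$$
1-2\,\mathrm{OPT}\le\min_{[0,1]}U\le1-2\,\mathrm{OPT}+\gamma/4.\tag{11}
$$

Each cosine has a short approximate program. For a frequency $\omega$ and $2^k\ge|\omega|$, put $z=\omega w/2^k$. Compute $1-z^2/2$, and apply $R\leftarrow2R^2-1$ exactly $k$ times. The output is $\cos(2^{k+1}\arcsin(z/2))$, which differs from $\cos(\omega w)$ by at most $|\omega|^34^{-k}$.

Hence $k=O(m)$ gives any fixed accuracy. The register stays in $[-1,1]$ and its first two derivatives are $2^{O(k)}$, so the program has size $O(m)$.

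Multiply each of these $2|\mathcal E|$ outputs by a small rational constant $\rho'>0$, and apply Proposition 2. Since $\psi(z)=\frac14+g_\delta(0)z+O(z^2)$, we can choose $\rho'$ and then the accuracies, independently of the graph, so that

$$
F_\delta(w)=\tfrac14+\rho'g_\delta(0)\big(U(w)+e(w)\big),\qquad|e(w)|\le\gamma/4.
$$

Set $\varepsilon_0=\rho'g_\delta(0)\gamma/4$. Every $\varepsilon_0$-minimizer $w$ satisfies $U(w)\le\min U+3\gamma/4$. By (11), $(1-U(w))/2$ is within $\gamma/2$ of $\mathrm{OPT}$. Evaluating it to accuracy $\gamma/2$ completes the reduction. □

### E.3 CLS-Hardness of Stationarity

We use the following theorem of [19]. Given a quadratic polynomial $Q$ with rational coefficients and a tolerance $\varepsilon_Q>0$ in binary, finding an $\varepsilon_Q$-stationary point of $Q$ on $[0,1]^m$ is CLS-complete. The tolerance may be exponentially small. We convert it to an inverse-polynomial tolerance for $F_\delta$.

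*Proof.* After rescaling $Q$ and $\varepsilon_Q$, assume that $Q(0)=0$, that the absolute values of its coefficients sum to at most $1/2$, and that $\varepsilon_Q\le1$. Put $\gamma=\varepsilon_Q/8$ and $\omega=\gamma^{-2}$.

**Step 1: slack variables.** For $(v,v')\in[0,\omega]^{2m}$, define

$$
e_i=v_i+v_i'-1,\qquad E=\max_i|e_i|,\qquad G(v,v')=1+\sum_ie_i^2+\gamma Q(v).
$$

Since $0\le v_i\le1+E$, we have $|Q(v)|\le1+E^2$ and $|\partial_iQ(v)|\le1+E$. Also $1+E\le2\omega$. Therefore

$$
\tfrac12\le G\le2m(1+E^2)\le8m\omega^2.
$$

Take $d=2m$ and $(v,v')=\omega W$. With $N=\lceil\log_2(32m\omega^2)\rceil$, the quadratic polynomial

$$
P(W)=G(\omega W)/(16m\omega^2)
$$

takes values in $[2^{-N},1/2]$ on $\Omega$.

**Step 2: gradient amplification.** For $j=1,\dots,N$, let

$$
R_j=\rho\big(1-(1-P)^{2^j}\big),\qquad F^\circ=\frac1N\sum_{j=1}^N\psi\circ R_j.
$$

By polarization, $P$ is an affine function plus $O(m^2)$ multiples of squares of affine functions. The subsequent squarings keep the register in $[0,1]$ and enlarge its first two derivatives by at most a factor $2^{O(N)}$, up to polynomial terms. Each $R_j$ thus has a program of polynomial size.

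Choose a rational $\varepsilon\le a_0/(256Nm)$ with $1/\varepsilon=O(Nm)$. Proposition 2 produces, in polynomial time, $N$ samples with $\|\nabla F_\delta-\nabla F^\circ\|\le\varepsilon$ on $\Omega$.

For each $W$, some $j\in\{1,\dots,N\}$ satisfies $1/(2P)<2^j\le1/P$. For this $j$,

$$
2^j(1-P)^{2^j-1}\ge\frac{(1-P)^{1/P}}{2P}\ge\frac1{8P}.
$$

Every term of $\nabla F^\circ$ is a positive multiple of $\nabla P=\omega P\,\nabla G/G$, and $\rho\psi'(R_j)\ge a_0$. Consequently,

$$
\nabla F^\circ(W)=\vartheta(W)\,\nabla G(v,v'),\qquad
\vartheta(W)\ge\frac{a_0\omega}{8NG}\ge\frac{a_0\omega}{16Nm(1+E^2)}.
$$

If $W$ is $\varepsilon$-stationary for $F_\delta$, it is $2\varepsilon$-stationary for $F^\circ$. Hence $(v,v')$ is $\nu$-stationary for $G$ on $[0,\omega]^{2m}$, with

$$
\nu=(1+E^2)/(8\omega).
$$

**Step 3: decoding.** The partial derivatives of $G$ are $2e_i+\gamma\partial_iQ(v)$ in $v_i$ and $2e_i$ in $v_i'$.

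If $e_i<0$, then $v_i'<\omega$, so $2e_i\ge-\nu$. This inequality therefore holds for every $i$. If $e_i>0$, then $v_i>0$ or $v_i'>0$, so $2e_i\le\nu+\gamma(1+E)$. Using $E\le2\omega$, we obtain

$$
2E\le\nu+\gamma(1+E)\le\tfrac14+\tfrac38E.
$$

Thus $E<1$. It follows that $\nu\le\gamma^2/4$ and $E\le2\gamma$.

Set $\bar v_i=\min(v_i,1)$, so that $\|\bar v-v\|_\infty\le2\gamma$.

- If $\bar v_i>0$, stationarity in $v_i$ gives $\gamma\partial_iQ(v)\le\nu-2e_i\le2\nu$.
- If $\bar v_i<1$, then $2e_i\le\nu$. Indeed, either $v_i'>0$ and stationarity applies, or $v_i'=0$ and $e_i<0$. Stationarity in $v_i$ now gives $\gamma\partial_iQ(v)\ge-\nu-2e_i\ge-2\nu$.

Each $\partial_iQ$ is $1$-Lipschitz in $\|\cdot\|_\infty$. Hence $\bar v$ is stationary for $Q$ with tolerance $\gamma/2+2\gamma\le\varepsilon_Q$. This completes the proof of Theorem 1. □

**Remark 1 (Subtractive reset).** For the neuron of [5], the smoothed map is $f(H)=\beta H-V_{\rm th}h_\delta(H-V_{\rm th})$. The sufficient condition used there is $V_{\rm th}g_\delta(0)<1-\beta$, whereas $\kappa\le1$ holds exactly when

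$$
V_{\rm th}g_\delta(0)\le1+\beta.
$$

If this fails, $f'$ takes a value below $-1$. It also has a simple zero, because $g_\delta'$ vanishes only at zero. The simulation then works with Step 4 omitted, $\lambda_0=1$, and padding by steps of zero deviation. The upper bounds and reductions are unchanged. Theorem 1(i)–(ii) therefore holds for this reset, for all three surrogates and every $\beta\in(0,1)$, with $\delta_\star=V_{\rm th}g_1(0)/(1+\beta)$.

## F Proof of Proposition 3

*Proof.* Write $\theta=V_{\rm th}$ and $a=(1+\beta)w_\star$. Then

$$
\beta a+w_\star=\theta,\qquad w_\star<a<\theta<w_\star+\beta\theta.
$$

For a sufficiently small fixed $\zeta>0$, set

$$
K=[w_\star-\zeta,w_\star+\zeta],\qquad I=[\theta-\zeta,\theta+\zeta],\qquad I'=[a-3\zeta/\beta,\,a+3\zeta/\beta].
$$

The interval $I'$ lies strictly below $I$. On $K$, the hard neuron fires with period $3$ if $w>w_\star$ and with period $4$ otherwise. This proves the claim about $F$.

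As $\delta\to0$, $f(H)$ tends locally uniformly to $\beta H$ below $\theta$ and to $0$ above $\theta$. For small $\delta$, all $w\in K$ therefore satisfy

$$
\begin{aligned}
f(\max I)+w&<\min I',& f(\min I)+w&>\max I,\\
f(\min I')+w&<\min I,& f(\max I')+w&>\max I.
\end{aligned}\tag{12}
$$

At the endpoints of $K$, the smoothed potential $H[3]$ tends to $\theta\pm(1+\beta+\beta^2)\zeta$. Its range thus contains $I$ for small $\delta$.

Call a closed subinterval of $K$ an *$I$-interval at time $t$* if $w\mapsto H[t]$ maps it onto $I$, endpoints to endpoints. Define $I'$-intervals likewise. There is an $I$-interval at time $3$.

By (12) and the intermediate value theorem, each $I$-interval at time $t$ contains an $I$-interval and an $I'$-interval at time $t+1$. These are disjoint because $I\cap I'=\varnothing$. Each $I'$-interval at time $t$ contains an $I$-interval at time $t+1$. Induction gives $\mathrm{Fib}_{T-2}$ disjoint $I$-intervals at time $T$.

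At the two endpoints of each, $F_\delta$ takes the values $(1-h_\delta(\zeta))^2$ and $(1-h_\delta(-\zeta))^2$. For small $\delta$, independently of $T$, these are below $1/10$ and above $9/10$, respectively. There are consequently $\mathrm{Fib}_{T-2}+1$ ordered points at which the two values alternate.

Between consecutive low points lies a local maximum above $9/10$. Between consecutive high points lies a local minimum below $1/10$. Counting these gives the result. □
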